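# FROM PRIVATE SAMPLES TO PRIVATE MODELS: A NEAR-QUADRATIC LIMIT FOR BLACK-BOX GENERATORS THAT DO NOT DROP MODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Releasing samples from a hidden generator can be more private than releasing the generator. We bound this advantage for every class of distributions, whatever the architecture, latent dimension or training mechanism. Suppose a generator turns $n$ i.i.d. records into $m\le n$ synthetic records under $(\varepsilon,\delta)$-differential privacy, with constant $\varepsilon\le1$ and $\delta$ zero or a small inverse polynomial. Suppose its outputs are as good as fresh data, except for a fraction $\alpha$ of junk and a fraction $O(1/(n\log n))$ of arbitrary errors, such as dropped modes. We convert it into an equally private learner that publishes a whole model. For any constant $\gamma>0$, the learner has total variation error $6\alpha+\gamma$ and uses $O((n^2/m)\log(2n/m))$ records. The conversion takes exponential time. The sample bound is optimal up to logarithms for every $m\le n/2$. So is the tolerance for dropped modes: at rate $O(\log(n)/n)$, no polynomial bound holds. Without that restriction, private generation still implies non-private learning from $O(n^2/m)$ records.

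## 1 INTRODUCTION

A generative model served through an API reveals its samples and keeps its weights and latent inputs secret. The paper *Beyond Worst-Case: Dimension-Aware Privacy for Black-Box Generative Models*, cited below as BWC, asks how much privacy this secrecy adds. For DP-SGD and a fixed scalar attack score, it argues that distinguishability grows like $\sqrt m/n$ and falls with an effective latent dimension. It conjectures that amplification extends to other training mechanisms.

This suggests a general strategy: spend no effort protecting the weights, and design the pipeline so that only the samples are private. How much could the best such pipeline gain? A generator that ignores its data is perfectly private, so the comparison must hold accuracy fixed. We therefore compare the number of records needed to release $m$ accurate samples privately with the number needed to publish an accurate model privately.

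The gain can be large. One private sample from a $p$-dimensional Gaussian costs about $\sqrt p$ records, while learning its mean costs about $p$ (Ghazi et al., 2023). To our knowledge, no general limit on this gap was known. We show that the Gaussian gap is essentially the largest possible, unless the generator drops modes. Our contributions are as follows, for constant $\varepsilon\le1$ and constant accuracy.

- **Private samples imply learning.** If $\delta\ll1/n$, an accurate private generator yields a non-private learner using $O(n+n^2/m)$ records (Theorem 1). Hence a class that takes $d$ records to learn takes $\Omega(\min\{d,\sqrt{md}\})$ records to sample privately.
- **Private samples imply a private model.** If also the rate of dropped modes is $O(1/(n\log n))$ and $\delta=O(m^2/n^3)$, then $O((n^2/m)\log(2n/m))$ records suffice to publish a model, for $m\le n$ (Theorem 2). When the synthetic dataset is as large as the real one, hiding the model saves only a constant factor.
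- **Both the bound and the restriction are nearly sharp.** Gaussians match the bound up to logarithms (Proposition 3). Dropping a mode of mass $O(\log(n)/n)$ can give an arbitrarily large polynomial gap (Proposition 4).

The conversion in Theorem 2 releases a short synthetic seed and then repeatedly retrains the generator on its own output. Such a loop may collapse. We prove that privacy limits how surely it collapses: it ends at an accurate model with probability at least $\exp(-\tilde O(n^2/m))$. The loop uses no private data, so it can be repeated many times, and one private selection finds a successful run.

## 2 RELATED WORK

### 2.1 Amplification by Synthetic Release

Pierquin et al. (2025; 2026) prove amplification for linear generators, including unlimited releases under bounded parameters. BWC studies neural generators through loss path kernels and Gaussian approximation. These works bound the leakage of particular mechanisms. We bound what any accurate mechanism can gain. We use none of BWC's estimates, and do not contradict them, since they impose no accuracy requirement.

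### 2.2 Private Sampling and Private Learning

Raskhodnikova et al. (2021) introduced private sampling and compared it with learning for discrete and product distributions. Ghazi et al. (2023) treated Gaussians. Cheu & Nayak (2025) studied multiple samples, and observed that a private sampler gives a private learner once $m$ is large enough to run a given non-private learner.

Afzali et al. (2026) prove that classes learnable to every accuracy are privately samplable and privately learnable. Their reductions start from a learner that is agnostic or far more accurate than the target. At a fixed accuracy, learning does not imply private learning (Bun et al., 2024). We start from a sampler alone, at one sample size, and it may output a single record. Our last step, private selection from a list built out of public samples, follows Ben-David et al. (2023).

### 2.3 Decoupling Tools

Rogers et al. (2016) bound the max-information of approximately private algorithms on product inputs. Bun et al. (2023) deduce perfect generalization at quadratic cost. Proposition 1 adapts this martingale argument. The case $m=1$ of Theorem 1, with a worse dependence on $\delta$, can be deduced from their results.

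Theorem 2 needs a comparison in the opposite direction, which we prove in Proposition 2. Its viewpoint, that a large random pool contains a tuple which looks planted, resembles the proof of the spread lemma by Mossel et al. (2022). Retraining on synthetic output is the process studied as model collapse by Shumailov et al. (2024).

## 3 PRELIMINARIES

All spaces are standard Borel, logarithms are natural, and $d_H$ is Hamming distance.

### 3.1 Differential Privacy

A mechanism $M$ is $(\varepsilon,\delta)$-DP if $M(z,E)\le e^\varepsilon M(z',E)+\delta$ for all events $E$ and all inputs $z,z'$ that differ in one record. Throughout, $a:=e^\varepsilon-1$.

### 3.2 Bagging

A *pool of width $s$* is an array $w\in\mathcal X^{n\times s}$. A *path* $k\in[s]^n$ selects the training set $w_k=(w_{1k_1},\dots,w_{nk_n})$. The bagged mechanism $M_s$ runs $M$ on $w_k$ for a uniformly random path.

**Lemma 1** (Bagging). *If $M$ is $(\varepsilon,\delta)$-DP, then $M_s$ is $(\log(1+a/s),\delta/s)$-DP. On i.i.d. inputs, $M_s$ and $M$ have the same output law. Also $d_{\rm TV}(M_s(w),M_s(w'))\le d_H(w,w')/s$.*

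This is a form of amplification by subsampling. Appendix A.1 gives the proof.

### 3.3 Private Hypothesis Selection

**Lemma 2** (Bun et al., 2019; Aden-Ali et al., 2021). *Given $T\ge2$ candidate distributions and $\gamma\in(0,1)$, an $(\varepsilon,0)$-DP algorithm using $O((\gamma^{-2}+(\gamma\varepsilon)^{-1})\log T)$ i.i.d. records from $P$ returns, with probability at least $0.95$, a candidate within total variation distance $3\,\mathrm{OPT}+\gamma/2$ of $P$. Here $\mathrm{OPT}$ is the distance from $P$ to the best candidate.*

## 4 THE LIMITS OF BLACK-BOX AMPLIFICATION

### 4.1 Problem Definition and Assumptions

A *generator* is a Markov kernel $M:\mathcal X^n\to\mathcal X^m$. It includes both training and sampling. For a population $P$, let $Q=\int M(z,\cdot)P^n(dz)$ be the law of its release.

**Assumption 1** (Black-box privacy). *$M$ is $(\varepsilon,\delta)$-DP with $0<\varepsilon\le1$.*

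Only the $m$ released records are constrained. The hidden weights need not be private.

**Assumption 2** ($(\alpha,\rho)$-faithfulness on $P$). *There is a joint law of $Y\sim Q$, $Y^*\sim P^m$ and a set $K\subseteq[m]$, with $K$ independent of $Y^*$, such that*
$$\mathbb E\,|[m]\setminus K|\le\alpha m,\qquad \mathbb E\,|\{j\in K:Y_j\ne Y_j^*\}|\le\rho m .$$

The parameter $\alpha$ counts junk, which replaces fresh records regardless of their values. The parameter $\rho$ counts all other errors, including the omission of part of the population. Three examples illustrate the definition.

- If $d_{\rm TV}(Q,P^m)\le\rho$, then $M$ is $(0,\rho)$-faithful.
- If $m=1$ and $Q=(1-\alpha)P+\alpha U$ for some law $U$, as in randomized response, then $M$ is $(\alpha,0)$-faithful.
- If $M$ samples independently from a hidden model $\hat p$, and the measure $((1-\alpha)P-\hat p)_+$ has expected mass at most $\rho$, then $M$ is $(\alpha,\rho)$-faithful.

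Propositions 1 and 2 assume $a\le1/4$. Under Assumption 1, Lemma 1 arranges this if we replace $M$ by $M_7$. The replacement multiplies $n$ by seven and leaves $Q$, $na$ and $n\delta$ unchanged.

### 4.2 Decoupling a Release from Its Training Set

Let $J(dz,dy)=P^n(dz)M(z,dy)$. Given the release, each successive training record is nearly a bounded tilt of $P$.

**Proposition 1** (Product representation). *Let $M$ be $(\varepsilon,\delta)$-DP with $a\le1/4$. There are measurable functions $u_i(z_1,\dots,z_i;y)$ with the following properties. As a function of $z_i\sim P$, each $u_i$ has mean zero, variance at most $a^2$, and oscillation at most $1/2$. Moreover,*
$$\ell(z,y):=\prod_{i=1}^n(1+u_i)\quad\text{and}\quad\tilde J:=\ell\cdot(P^n\otimes Q)\quad\text{satisfy}\quad d_{\rm TV}(J,\tilde J)\le2n\delta .$$

*Proof Sketch.* Reveal the records in order, then clip and recenter each likelihood ratio. See Appendix A.2. ∎

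### 4.3 From Private Samples to Learning

For a pool $w$ of width $s$, let $\hat P_w$ be the law of a uniformly random record of $M_s(w)$.

**Theorem 1** (Private generation implies learning). *Under Assumptions 1–2, let $N$ be a positive multiple of $7n$ and let $W$ be a pool of $N$ i.i.d. records from $P$. Then*
$$\mathbb E\,d_{\rm TV}(\hat P_W,P)\le\alpha+\rho+4n\delta+\frac{(e^\varepsilon-1)\,n}{\sqrt{2mN}}. \tag{1}$$

*Proof Sketch.* Up to the $\delta$ terms, a bagged release carries at most $n^2a^2/N$ nats about the pool. Independent fresh records must share this information, so a typical one carries a $1/m$ fraction of it. See Appendix A.3. ∎

**Corollary 1** (Dimension-aware lower bound). *Suppose Assumptions 1–2 hold for every $P$ in a class $\mathcal P$. If learning $\mathcal P$ to expected error $\alpha+\rho+4n\delta+\gamma$ requires $d$ records, then*
$$n\ge\min\Big\{\frac d7,\ \frac{\gamma\sqrt{md}}{2\varepsilon}\Big\}.$$

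*Proof.* If $7n<d$, let $N$ be the largest multiple of $7n$ below $d$, so that $N\ge d/2$. The last term of (1) must exceed $\gamma$. Now use $e^\varepsilon-1\le2\varepsilon$. ∎

The latent dimension does not appear, and the statistical dimension $d$ makes privacy harder. For example, learning mixtures of $k$ Gaussians in $\mathbb R^p$ requires $\tilde\Omega(kp^2)$ records (Ashtiani et al., 2020). Generating $m\le kp^2$ records from them therefore requires $n=\tilde\Omega(p\sqrt{km})$, when $\alpha+\rho+n\delta$ is a small constant.

**Corollary 2** (Characterization). *A class is learnable to every accuracy in total variation if and only if, for every $\eta>0$, some $(1,\eta/n)$-DP generator with $m=1$ has $d_{\rm TV}(Q,P)\le\eta$ throughout the class.*

*Proof.* Theorem 1 and Markov's inequality give "if". For "only if", Afzali et al. (2026) construct $(1,\delta)$-DP samplers for every learnable class, using $O(\log(1/\delta))$ records at each fixed accuracy. ∎

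### 4.4 Fresh Releases Remain Reachable

Feeding synthetic data to the learner of Theorem 1 is wasteful. That learner needs $n^2/m$ records, and each independent run of $M$ turns $n$ real records into $m$ synthetic ones. The total is $n^3/m^2$.

We will instead let the generator extend its own output. For this we must show that a release which is *independent* of a pool still has appreciable likelihood under that pool. Proposition 1 does not imply this. Under $P^n\otimes Q$ the density $\ell$ can be exponentially small, so an error of $2n\delta$ could remove every typical independent pair. Bagging repairs the problem.

**Proposition 2** (Reverse likelihood bound). *Let $M$ be $(\varepsilon,\delta)$-DP with $a\le1/4$, and let $s\ge2$. There are nonnegative functions $F_s,c_s$ and a set $\mathcal B_s$ such that:*

1. *$M_s(w,dy)\ge F_s(w,y)\,Q(dy)$ for every pool $w$.*
2. *If $(w,y)\notin\mathcal B_s$ and $d_H(w,w')\le s/6$, then $F_s(w',y)\ge e^{-c_s(w,y)}$.*
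3. *For independent $W\sim P^{ns}$ and $Y\sim Q$,*
$$\Pr[(W,Y)\in\mathcal B_s]\le16n\delta,\qquad \mathbb E\,c_s(W,Y)\le4+8na^2/s .$$

*Proof Sketch.* Given $Y$, we choose a path through the independent pool whose records have exactly the law $\tilde J(\cdot\mid Y)$. The errors caused by $\delta$ are then measured under $\tilde J$, where they are small. Steering the path costs $O(a^2/s)$ nats per row. See Appendix A.4. ∎

### 4.5 From Private Samples to a Private Model

Assume $m\le n$. A longer release can be cut to $n$ random records without affecting either assumption. After arranging $a\le1/4$, set
$$h=\lceil m/2\rceil,\qquad s_r=2^{r+1},\qquad B_r=\lceil ns_r/h\rceil .$$
Let $R\ge1$ be the least integer with $s_R\ge288\,na^2/(m\gamma^2)$. The learner has three stages.

1. **Seed.** Run $M$ on $200B_0$ disjoint groups of private records. Concatenate the outputs into a list.
2. **Retrain.** Perform $T=\lceil5e^H\rceil$ independent trials, with $H$ given in (5). A trial takes a uniformly random subsequence of $2n$ seed records as its pool $w^0$. For $r=1,\dots,R$, it draws $B_r$ independent releases from $M_{s_{r-1}}(w^{r-1})$ and keeps a uniformly random $h$-subset of each. The first $ns_r$ kept records form the pool $w^r$. The trial proposes $\hat P_{w^R}$.
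3. **Select.** Apply Lemma 2 to the $T$ proposals, using new private records.

The published model is a pool of synthetic records together with the code of $M$. Anyone can inspect it and sample from it without limit.

**Theorem 2** (Private generation implies private learning). *There is an absolute constant $c>0$ such that the following holds. Let $M$ satisfy Assumption 1, with $m\le n$, $\gamma\in(0,1)$ and $0\le\delta\le c\gamma^2m^2/n^3$. The learner above is $(\varepsilon,\delta)$-DP and uses*
$$N=O\Big(\frac{n^2}{m}\cdot\frac{\log(2n/m)}{\varepsilon\gamma^4}\Big)$$
*records. For every $P$ on which $M$ is $(\alpha,\rho)$-faithful with $\rho\le c\gamma/(n\log2n)$, its output on i.i.d. records satisfies $d_{\rm TV}(\hat P,P)\le6\alpha+\gamma$ with probability at least $0.9$.*

*Proof Sketch.* Compare a trial with an ideal process in which every generation is fresh. By Proposition 2, the likelihood cost of generation $r$ is $O(B_r\,na^2/s_{r-1})=O(n^2a^2/m)$, plus $O(ns_r)$ for guessing which records are junk. There are logarithmically many generations. So a trial imitates the ideal process with probability at least $e^{-H}$, where $H=\tilde O(n^2/m)$, and selection costs a number of records proportional to $H$. See Appendix A.5. ∎

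The learner needs no description of the class and no knowledge of $\alpha$. Pure privacy is preserved, since $\delta=0$ is allowed.

## 5 EXAMPLES AND TIGHTNESS

**Scaling with dimension and number of releases.** The first example extends the Gaussian sampler of Ghazi et al. (2023) to $m$ outputs, using negatively correlated noise in the spirit of Axelrod et al. (2020).

**Proposition 3.** *For all large $n$ and all $m\le n/2$, there is a class with a $(1,n^{-4})$-DP, $(0,n^{-2})$-faithful generator, such that learning it to error $0.09$ with probability $0.9$ requires $\Omega(n^2/(m\log n))$ records, even without privacy.*

**Dropped modes.** The second example adapts the trapdoor classes of Bun et al. (2024). A rare mode holds the key to the rest of the population. The generator consults this mode and never reproduces it.

**Proposition 4.** *There is an absolute constant $C$ with the following property. Let $m\le n$ and $\delta\in(0,1/2)$, and suppose $\lambda:=C\log(n/\delta)/n\le1/40$. For every $N$ and every finite $\varepsilon'$, there is a class with a $(1,\delta)$-DP, $(0,2\lambda)$-faithful generator, but no $(\varepsilon',1/(2N))$-DP learner that achieves error $0.1$ with probability $0.9$ from $N$ records.*

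Take $\delta=n^{-b}$ for any constant $b>3$. Then $\rho=O_b(\log(n)/n)$, and an equally private learner needs $\Omega(n^b)$ records. So the threshold for $\rho$ in Theorem 2 is $1/n$ up to logarithms. Both propositions are proved in Appendix A.6.

## 6 CONCLUSION

At constant privacy and accuracy, and with small $\delta$, hiding a generator that does not drop modes saves at most a factor $\tilde O(n/m)$ in data. This factor is attained. It is largest for a single release and becomes constant for a full-size synthetic dataset. No choice of latent space or training mechanism improves on it.

The result concerns sample complexity. The conversion runs exponentially many trials, and we have not optimized its dependence on $\varepsilon$ and $\gamma$. Conditional generators with adversarial prompts lie outside our model.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Lemma 1

Let $w,w'$ differ only in entry $(1,1)$. Fix an event and the path's choices in rows $2,\dots,n$. Let $p_l$ and $p_l'$ be the probabilities of the event under $w$ and $w'$ when row 1 selects entry $l$. Then $p_l=p_l'$ for $l\ge2$.

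Put $x=\min_lp_l'$. Privacy gives $p_1\le e^\varepsilon x+\delta$, so $p_1-p_1'\le ax+\delta$. Therefore
$$\frac1s\sum_lp_l\le\Big(1+\frac as\Big)\frac1s\sum_lp_l'+\frac\delta s .$$
Averaging over the other rows proves the first claim. The second holds because a path through an i.i.d. pool is i.i.d. The third holds because a uniform path meets a given entry with probability $1/s$. ∎

### A.2 Proof of Proposition 1

Let $J_i$ be the law of $(Z_1,\dots,Z_i,Y)$ under $J$, so $J_0=Q$. Let $\Pi_i=J_{i-1}\otimes P$, where the last factor is the coordinate $z_i$. Thus $\Pi_i$ is the law obtained when $M$ receives an independent copy in place of $Z_i$. Privacy gives, for every event $E$,
$$J_i(E)\le e^\varepsilon\Pi_i(E)+\delta,\qquad \Pi_i(E)\le e^\varepsilon J_i(E)+\delta .$$
Write $J_i=r_i\Pi_i+J_i^\perp$ for the Lebesgue decomposition. The two inequalities imply
$$\|J_i^\perp\|_1+\int(r_i-e^\varepsilon)_+\,d\Pi_i\le\delta,\qquad\int(e^{-\varepsilon}-r_i)_+\,d\Pi_i\le\delta .$$

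Let $g_i$ be $r_i-1$ clipped to $[-a,a]$. Since $1+a=e^\varepsilon$ and $1-a\le e^{-\varepsilon}$, we have $\|J_i-(1+g_i)\Pi_i\|_1\le2\delta$. Put $\bar g_i=\int g_i\,P(dz_i)$. Integrating out $z_i$ shows that $\int|\bar g_i|\,dJ_{i-1}\le2\delta$.

Define $u_i=g_i-\bar g_i$. In $z_i$, it has mean zero, variance at most $a^2$, and oscillation at most $2a\le1/2$. In particular $|u_i|\le1/2$, so $(1+u_i)P(dz_i)$ is a probability kernel. The two preceding bounds give
$$d_{\rm TV}\big(J_i,(1+u_i)\Pi_i\big)\le2\delta .$$
The law $\tilde J$ is obtained from $Q$ by applying these $n$ kernels in order. Kernels do not increase total variation, so the errors add up to at most $2n\delta$. ∎

### A.3 Proof of Theorem 1

Bagging $M_7$ with width $s$ is the same as bagging $M$ with width $7s$. It therefore suffices to show, for $a\le1/4$ and any width $s\ge1$, that
$$\mathbb E\,d_{\rm TV}(\hat P_W,P)\le\alpha+\rho+4n\delta+\sqrt{\frac{na^2}{2sm}}. \tag{2}$$

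*Step 1 (Second moment).* Let $L(w,y)=s^{-n}\sum_k\ell(w_k,y)$ and $\tilde\pi=L\cdot(P^{ns}\otimes Q)$. Let $\pi$ be the law of $(W,Y)$ with $Y\sim M_s(W)$. Proposition 1 and convexity give $d_{\rm TV}(\pi,\tilde\pi)\le2n\delta$.

Fix $y$ and two paths $k,k'$. Integrate $\ell(W_k,y)\ell(W_{k'},y)$ one row at a time, starting from the last. If $k_i\ne k_i'$, row $i$ contributes a factor $1$, because the two entries are independent and both tilts are centered. If $k_i=k_i'$, it contributes at most $1+a^2$ by Cauchy–Schwarz. Averaging over $k,k'$ gives $\mathbb EL^2\le(1+a^2/s)^n$ under $P^{ns}\otimes Q$. By Jensen's inequality,
$$\mathrm{KL}(\tilde\pi\,\|\,P^{ns}\otimes Q)\le\log\mathbb EL^2\le na^2/s .$$

*Step 2 (Sharing the information).* Generate $Y^*$ from $Y$ using its conditional law in Assumption 2. This kernel maps $Q$ to $P^m$. Data processing and the chain rule give
$$\frac{na^2}s\ \ge\ \mathbb E_{\tilde\pi}\,\mathrm{KL}\big(\tilde\pi_{Y^*\mid W}\,\|\,P^m\big)\ \ge\ \sum_{j=1}^m\mathbb E_{\tilde\pi}\,\mathrm{KL}\big(\tilde\pi_{Y_j^*\mid W}\,\|\,P\big).$$
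The second inequality uses that $P^m$ is a product measure. Let $I$ be uniform on $[m]$ and independent of everything else. By Pinsker's and Jensen's inequalities, the $\tilde\pi$-law of $(W,Y_I^*)$ is within $\sqrt{na^2/(2sm)}$ of $\tilde\pi_W\otimes P$.

*Step 3 (Returning to the true law).* Replacing $\tilde\pi$ by $\pi$ in these two measures costs at most $4n\delta$. Under $\pi$ we have $Y\sim Q$, so $\Pr[Y_I\ne Y_I^*]\le\alpha+\rho$. Finally, the distance between the $\pi$-law of $(W,Y_I)$ and $P^{ns}\otimes P$ equals the left side of (2). ∎

### A.4 Proof of Proposition 2

*Step 1 (A lower density).* Let $f$ be the density of the absolutely continuous part of $J$ with respect to $P^n\otimes Q$. For almost every $z$, we have $M(z,dy)\ge f(z,y)Q(dy)$. Set $f(z,\cdot)=0$ for the remaining $z$. Then
$$F_s(w,y):=s^{-n}\sum_kf(w_k,y)$$
satisfies claim 1. Let $G=\{f\ge\ell/2\}$. Outside $G$ we have $\ell\le2(\ell-f)$, so
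$$\tilde J(G^c)\le2\int(\ell-f)_+\,d(P^n\otimes Q)=2\,d_{\rm TV}(J,\tilde J)\le4n\delta. \tag{3}$$

*Step 2 (Steering a path).* Given $(w,y)$, choose a path row by row. Having chosen $k_1,\dots,k_{i-1}$, put
$$U_l=u_i(w_{1k_1},\dots,w_{i-1,k_{i-1}},w_{il};y),\qquad V_l=\frac1{s-1}\sum_{l'\ne l}U_{l'},$$
and choose $k_i=l$ with probability $(1+U_l-V_l)/s$. These numbers sum to one because $\sum_lV_l=\sum_lU_l$. They lie in $[1/(2s),3/(2s)]$ by the oscillation bound. Write $\sigma=\sigma_{w,y}$ for the resulting law on paths.

Now take $W\sim P^{ns}$ and $Y\sim Q$ independent. Condition on $Y$, the earlier rows and the earlier choices. Row $i$ is still i.i.d. from $P$. Hence $V_l$ is independent of $W_{il}$, has mean zero, and has variance at most $a^2/(s-1)$. For bounded $\varphi$, symmetry gives
$$\mathbb E\,\varphi(W_{ik_i})=\mathbb E[(1+U_1-V_1)\varphi(W_{i1})]=\mathbb E[(1+U_1)\varphi(W_{i1})].$$
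So the selected record has conditional law $(1+u_i)P$, and **$(W_k,Y)$ has exactly the law $\tilde J$**.

Define
$$\mathcal B_s=\big\{(w,y):\sigma\{k:(w_k,y)\notin G\}>1/4\big\}.$$
By (3) and Markov's inequality, this set has probability at most $16n\delta$.

*Step 3 (The cost of steering).* Put
$$\Lambda(k)=\log\frac{s^n\sigma(k)}{\ell(w_k,y)}.$$
Row $i$ contributes $\log\big(1-V_{k_i}/(1+U_{k_i})\big)$ to $\Lambda$. Using $\log(1+x)\le x$ and $1+U_1\ge1/2$, the conditional expectation of this term is at most
$$\mathbb E\Big[(1+U_1-V_1)\frac{-V_1}{1+U_1}\Big]=\mathbb E\frac{V_1^2}{1+U_1}\le\frac{2a^2}{s-1}\le\frac{4a^2}s .$$
Thus $\mathbb E\Lambda\le4na^2/s$. Also $\mathbb Ee^{-\Lambda}=\mathbb E\,s^{-n}\sum_k\ell(W_k,Y)=1$, so the negative part of $\Lambda$ has mean at most $1$. It follows that $\mathbb E\Lambda_+\le1+4na^2/s$. The function
$$c_s(w,y):=\log4+2\sum_k\sigma(k)\Lambda_+(k)$$
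therefore satisfies claim 3.

*Step 4 (The likelihood bound).* Let $(w,y)\notin\mathcal B_s$ and $d_H(w,w')\le s/6$. Let $A$ be the set of paths with $(w_k,y)\in G$ and $w_k'=w_k$. Under $\sigma$, a path meets any given entry with probability at most $3/(2s)$. Hence $\sigma(A)\ge1-\frac14-\frac14=\frac12$. By Jensen's inequality for $\sigma(\cdot\mid A)$,
$$F_s(w',y)\ \ge\ \frac12\sum_{k\in A}\sigma(k)e^{-\Lambda(k)}\ \ge\ \frac14\exp\Big(-2\sum_k\sigma(k)\Lambda_+(k)\Big)=e^{-c_s(w,y)} .$$
This is claim 2. ∎

### A.5 Proof of Theorem 2

Replace $M$ by $M_7$, so that $a\le1/4$. We may assume $\alpha\le1/4$, since otherwise the accuracy claim is vacuous. Put
$$v=n^2a^2/m,\qquad B=\sum_{r=1}^RB_r .$$
Since $m\le n$, the parameters satisfy
$$B_r\le\frac{3ns_r}m,\qquad mB\le6ns_R=O\Big(n+\frac v{\gamma^2}\Big),\qquad R=O\Big(\log\frac{2n}{m\gamma}\Big). \tag{4}$$
Set $H_0=1000(8B+96Rv)$ and
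$$H=H_0+\big((m+1)B+200B_0m+2\big)\log2 . \tag{5}$$

*Step 1 (Privacy and sample size).* A seed record enters one run of $M$, and everything afterwards is post-processing. A selection record enters only the algorithm of Lemma 2. So the learner is $(\varepsilon,\delta)$-DP on all inputs.

The seed uses $200B_0n=O(n^2/m)$ records. By (4),
$$H=O\big(n+v\log(2n/m)+v/\gamma^2\big).$$
Selection uses $O(H/\gamma^2+H/(\gamma\varepsilon))$ records. Both $n$ and $v$ are at most $n^2/m$, which gives the stated $N$.

*Step 2 (The ideal process).* In the coupling of Assumption 2, call a release *usable* if $|K|\ge h$. By Markov's inequality, this has probability at least $1-2\alpha\ge1/2$. Let $K'$ consist of the first $h$ elements of $K$. Let $\Gamma$ be the law of $(Y,K',Y^*)$ conditioned on usability. Under $\Gamma$:

- $Y^*_{K'}\sim P^h$, because $K$ is independent of $Y^*$.
- $\mathbb E\,d_H(Y_{K'},Y^*_{K'})\le2\rho m$.
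- The law of $Y$ is at most $2Q$.
- The law of $(Y,K')$ is at most $2^{m+1}(Q\otimes\mathrm{Unif})$, where $\mathrm{Unif}$ is uniform on $h$-subsets.

*Ideal generation $r$* consists of $B_r$ independent draws from $\Gamma$. Its first $ns_r$ records $Y_{K'}$ form a pool $\hat W^r$. The corresponding records $Y^*_{K'}$ form a pool $W^r\sim P^{ns_r}$. By (4),
$$\mathbb E\,d_H(\hat W^r,W^r)\le6\rho ns_r. \tag{6}$$

We realize generation 0 inside the actual seed. The seed releases are i.i.d. from $Q$. Extend them to an infinite i.i.d. sequence, attach $(K,Y^*)$ to each through the coupling, and take the first $B_0$ usable ones. The expected waiting time is at most $2B_0$. So with probability at least $0.99$, the pool $\hat W^0$ is a subsequence of the actual seed.

Draw generations $1,\dots,R$ independently of each other and of generation 0. They exist only in the analysis.

*Step 3 (The ideal process has appreciable likelihood).* Below, $(r,Y)$ ranges over the $B$ releases $Y$ in generations $r=1,\dots,R$. Let $\mathcal F$ be the event that one of the following occurs.

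- (a) $d_H(\hat W^r,W^r)>s_r/6$ for some $r<R$.
- (b) $(W^{r-1},Y)\in\mathcal B_{s_{r-1}}$ for some $(r,Y)$.
- (c) $\sum_{(r,Y)}c_{s_{r-1}}(W^{r-1},Y)>H_0$.

By (6), event (a) has probability at most $36\rho nR$. Each $Y$ is independent of $W^{r-1}$ and has law at most $2Q$. So Proposition 2 bounds the probability of (b) by $32n\delta B$. From (4) we have $R=O(\gamma^{-1}\log2n)$ and $B=O(n^2/(m^2\gamma^2))$. For small enough $c$, the hypotheses on $\rho$ and $\delta$ make both probabilities at most $0.001$.

The sum in (c) is nonnegative, and its mean is at most
$$\sum_{r=1}^R2B_r\Big(4+\frac{8na^2}{s_{r-1}}\Big)\le8B+96Rv .$$
So (c) also has probability at most $0.001$.

Call generation 0 *good* if the conditional probability of $\mathcal F$ given that generation is at most $1/4$. It is good with probability at least $0.988$. Outside $\mathcal F$, Proposition 2 gives
$$\prod_{(r,Y)}F_{s_{r-1}}(\hat W^{r-1},Y)\ge e^{-H_0}. \tag{7}$$

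*Step 4 (The ideal process is accurate).* Combine (2), (6) and the last claim of Lemma 1. By the choice of $R$, and for small enough $c$,
$$\mathbb E\,d_{\rm TV}(\hat P_{\hat W^R},P)\le\alpha+\rho+4n\delta+\frac\gamma{24}+6\rho n\le\alpha+\frac\gamma{12}.$$
Hence, with probability at least $1/2$,
$$d_{\rm TV}(\hat P_{\hat W^R},P)\le2\alpha+\gamma/6. \tag{8}$$
Since $R\ge1$, this event is independent of generation 0. Given a good generation 0, the bounds (7) and (8) therefore hold together with probability at least $1/4$.

*Step 5 (Change of measure).* Fix a good generation 0. Let $\omega$ list the $B$ pairs $(Y,K')$ of the later generations, and let $\nu=(Q\otimes\mathrm{Unif})^{\otimes B}$. The list $\omega$ determines $\hat W^1,\dots,\hat W^R$. So (7) and (8) define a set $E$ of lists.

The ideal law of $\omega$ is at most $2^{(m+1)B}\nu$. By Step 4,
$$\nu(E)\ge2^{-(m+1)B-2}.$$
Now consider an actual trial started at $w^0=\hat W^0$. Apply claim 1 of Proposition 2 to its releases in order. The law of its list is at least $\nu$ times the product in (7). So the list falls in $E$ with probability at least $e^{-H_0}\nu(E)$.

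If $\hat W^0$ is a subsequence of the seed, a trial starts there with probability at least $2^{-200B_0m}$. By (5), each trial then proposes a model satisfying (8) with probability at least $e^{-H}$.

*Step 6 (Conclusion).* The trials are independent given the seed. So some proposal satisfies (8), except with probability at most $0.01+0.012+e^{-5}$. Lemma 2 then returns a model with error at most
$$3(2\alpha+\gamma/6)+\gamma/2=6\alpha+\gamma,$$
except with further probability $0.05$. The total failure probability is below $0.1$. ∎

### A.6 Proofs for Section 5

**Proof of Proposition 3.** Take the class $\{\mathcal N(\theta,I_p):\|\theta\|\le1\}$ with $p=\lfloor c'n^2/(m\log n)\rfloor$, for a small constant $c'$. The generator projects each record onto the ball of radius $3\sqrt p$ and computes the mean $\bar z$. It outputs $(\bar z,\dots,\bar z)$ plus centered Gaussian noise with covariance
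$$(I_m-\mathbf 1\mathbf 1^\top/n)\otimes I_p .$$

Without the projection, the output law is exactly $P^m$. The projection changes some record with probability at most $ne^{-p/2}$, which is at most $n^{-2}$ for large $n$.

Replacing one record moves $\bar z$ by at most $6\sqrt p/n$. Since
$$\mathbf 1^\top(I_m-\mathbf 1\mathbf 1^\top/n)^{-1}\mathbf 1=\frac m{1-m/n}\le2m,$$
neighboring outputs are Gaussians at Mahalanobis distance at most $\mu=6\sqrt{2mp}/n$. The Gaussian tail bound gives $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP. For small $c'$ this implies $(1,n^{-4})$-DP.

The unit ball contains $2^p$ points at pairwise distance at least $1/2$. The corresponding Gaussians have pairwise total variation distance above $0.19$ and pairwise KL divergence at most $2$. A learner with error $0.09$ identifies the point, so Fano's inequality gives $N=\Omega(p)$. ∎

**Proof of Proposition 4.** Let $q$ be large and $\theta\in\{\pm1\}^q$. A *key* is a vector in $\{\pm1\}^q$ whose coordinates independently agree with $\theta$ with probability $0.9$. Let $U_\theta$ be uniform on the pairs $(j,\theta_j)$, $j\in[q]$. A record from $P_\theta$ is a key with probability $\lambda$, and is otherwise drawn from $U_\theta$.

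*The generator.* Draw $j_1,\dots,j_m$ independently and uniformly. Let $S_l$ be the sum of coordinate $j_l$ over the keys in the dataset, and let $\Delta=\min_l|S_l|$. If
$$\Delta+\mathrm{Lap}(2)>2+2\log(1/\delta),$$
output the pairs $(j_l,\operatorname{sign}S_l)$. Otherwise output a fixed list.

Fix the indices. Each $S_l$ has sensitivity $2$. If two neighboring datasets give the same signs, their outputs are a common post-processing of a $(1,0)$-DP test. If the signs differ, both datasets have $\Delta\le2$, so both pass with probability at most $\delta/2$. Hence the generator is $(1,\delta)$-DP.

Under $P_\theta$, the variable $\theta_{j_l}S_l$ is a sum of independent bounded terms, with mean $0.8n\lambda$ and variance at most $n\lambda$. For large $C$, Bernstein's inequality and the Laplace tail show that the test passes with all signs correct, except with probability $2/n$. The output law is thus within $2/n$ of $U_\theta^m$. Since $d_{\rm TV}(U_\theta,P_\theta)=\lambda$, the generator is $(0,2\lambda)$-faithful.

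*The lower bound.* We use a fingerprinting argument in the style of Boneh & Shaw (1998). Fix $N$ and $\varepsilon'$, and suppose a learner exists for every $q$. Let $\hat\theta$ minimize the distance from its output to $U_{\hat\theta}$. On success, the output is within $1/8$ of $U_\theta$. Then $d_H(\hat\theta,\theta)\le q/4$, and
$$\langle\hat\theta,\theta\rangle/q\ge1/2. \tag{9}$$

Draw $\theta$ uniformly. For each $i\le N$, draw a key $x_i$, an index $t_i$, and a coin that decides whether record $i$ is $x_i$ or $(t_i,\theta_{t_i})$. Write $X_j=(x_{1j},\dots,x_{Nj})$. The pairs $(\theta_j,X_j)$ are i.i.d. over $j$, and every pattern $x\in\{\pm1\}^N$ has a probability $\pi(x)>0$ that does not depend on $q$. Put
$$A(x)=\frac1{q\,\pi(x)}\sum_j\hat\theta_j\,\mathbf 1\{X_j=x\}.$$

Let $x,x'$ differ only in coordinate $i$. The variable
$$\frac{\mathbf 1\{X_j=x\}}{\pi(x)}-\frac{\mathbf 1\{X_j=x'\}}{\pi(x')}$$
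has mean zero given the other coordinates of $X_j$. Suppose first that record $i$ is replaced by a fixed point. Condition on all coins (including the learner's), the indices, the other keys, and $\theta_{t_1},\dots,\theta_{t_N}$. Then $\hat\theta$ is fixed. All but at most $N$ summands of $q(A(x)-A(x'))$ are independent, bounded and centered. So $A(x)-A(x')\to0$ in probability as $q\to\infty$.

Fix $\eta=1/(8N)$. By privacy, on the true input, the probability that $|A(x)-A(x')|>\eta$ for some pair differing in coordinate $i$ is at most $1/(2N)+o(1)$. Take a union bound over $i$. With probability at least $1/2-o(1)$, the function $A$ varies by at most $1/8$ over the cube.

The same conditioning, now including all keys, shows that
$$\frac1q\langle\hat\theta,\theta\rangle-\sum_x\pi(x)A(x)\,\mathbb E[\theta_1\mid X_1=x]\longrightarrow0$$
in probability. Since $\mathbb E\theta_1=0$, the sum is at most $1/8$ whenever $A$ varies by at most $1/8$. So (9) fails with probability at least $1/2-o(1)$. For large $q$, this contradicts success probability $0.9$. ∎
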